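# A SERIES TEST FOR EMPIRICAL BAYES CONVERGENCE RATES AT A FIXED BOUNDED PRIOR IN THE UNIFORM $U(0,\theta)$ DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Suppose that $\theta_1,\theta_2,\dots$ are drawn independently from an unknown prior $G$ on $(0,m]$, with $m$ known, and that $X_i$ is uniform on $(0,\theta_i)$. Write $R_n-R$ for the amount by which the squared-error risk of an estimator of $\theta_{n+1}$, based on $X_1,\dots,X_{n+1}$, exceeds the Bayes risk.

We determine which nonincreasing lower bounds on $R_n-R$ a single prior can force at every sample size. There is a sequence of estimators for which, at every $G$,
$$\sum_n n(R_n-R)^3\le Cm^6\qquad\text{and}\qquad R_n-R=o(n^{-2/3}).$$
Conversely, if $r_n\ge0$ is nonincreasing and $\sum nr_n^3\le1$, then for every sequence of estimators there is one prior at which $R_n-R\ge cm^2r_n$ for all $n$. Here $c$ and $C$ are absolute constants, and the prior may be taken discrete or with a bounded density. On the logarithmic scale the borderline rate is $n^{-2/3}(\log n)^{-1/3}$.

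*Key words and phrases.* Empirical Bayes estimation, squared error loss, individual lower bounds, uniform scale mixtures, martingale square function.

## 1. Introduction

Empirical Bayes (EB) estimation for $U(0,\theta)$ was studied by Fox (1978). Nogami (1988) obtained the rate $O(n^{-1/2})$ for bounded priors with no differentiability assumption, and Datta (1991) obtained that rate for truncation parameters. Faster rates have been proved under smoothness. For example, Benhaddou and Pensky (2013) show that $n^{-2s/(2s+1)}$ is the minimax rate at a point, up to a logarithm, when the marginal density has $s$ derivatives there.

Nogami also gave a lower bound of order $n^{-1/2}$ that holds at one prior for all large $n$, and concluded that the rate could not be improved. That bound concerns her own estimator. It leaves open the question of how large a regret one prior can force, for all $n$, on an arbitrary sequence of estimators.

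A minimax bound does not answer this question, because its least favorable prior changes with $n$. The marginal density here is decreasing, and the exponent $2/3$ is familiar from the minimax theory of such densities [Birgé (1987)]. We claim no novelty for that exponent. The closest work on a fixed unknown function lies outside EB theory. Birgé (1986) and Antos, Györfi and Kohler (2000) give lower bounds along subsequences of sample sizes. Brown, Low and Zhao (1997) show that in some smoothness classes an estimator can improve on the minimax rate at every fixed function. To our knowledge, no necessary and sufficient condition for a lower bound valid at all $n$ was known for the present problem.

In this paper we show that, for priors on $(0,m]$ and nonincreasing $r_n$, the condition is
$$\sum_{n\ge1}n\,r_n^3<\infty .$$
Section 3 constructs estimators whose regrets satisfy this condition uniformly in the prior. They minimize a criterion over a countable family, and we make no claim about computation. Section 4 shows that every sequence satisfying the condition is unavoidable, already among arbitrarily small contaminations of any given prior. Section 5 treats the two priors singled out by Nogami. It also shows that the nonparametric maximum likelihood rule fails the condition at every prior with an absolutely continuous part.

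## 2. The empirical Bayes problem

For a prior $G$ on $(0,m]$, the observations have marginal density
$$k(x)=\int_{(x,m]}\theta^{-1}\,dG(\theta),\qquad x>0 .$$
Let $K$ be the marginal cdf and $\bar K=1-K$. Since $k$ is nonincreasing,
$$k(x)\le 1/x,\qquad \bar K(x)\le(m-x)k(x)\qquad(0<x\le m).\tag{2.1}$$
Where $k(x)>0$, the Bayes estimator is
$$\phi(x)=x+\bar K(x)/k(x)\tag{2.2}$$
[Fox (1978)]. It is the mean of the measure $\theta^{-1}dG(\theta)$, restricted to $\theta>x$ and normalized, so it is nondecreasing. Where $k(x)=0$ we set $\phi(x)$ equal to the right endpoint of the support of $G$. Then $\phi$ is a nondecreasing map of $(0,m]$ into $[0,m]$.

An EB estimator is a measurable function $t_n(x)=t_n(X_1,\dots,X_n;x)$, evaluated at $x=X_{n+1}$. With $\|f\|_G^2=\int f^2k\,dx$, its regret is
$$R_n-R=E\|t_n-\phi\|_G^2 .\tag{2.3}$$
Truncation to $[0,m]$ does not increase the regret, so we assume $0\le t_n\le m$.

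Nogami's class $\mathscr G$ consists of the priors supported in $(0,m)$ with $k(0)<\infty$. Her further condition $\int K\bar K/k\,dx<\infty$ always holds, by (2.1).

For a sequence $r=(r_n)_{n\ge1}$ define the norm
$$\|r\|_*=\Big(\sum_{n\ge1} n|r_n|^3\Big)^{1/3}.$$
If $r$ is nonnegative and nonincreasing, then
$$n^2r_n^3\le4\sum_{n/2<l\le n}l\,r_l^3 .\tag{2.4}$$
We write $[A]$ for the indicator of $A$, $|I|$ for the length of an interval $I$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. The letter $C$ without a subscript denotes absolute constants.

## 3. An upper bound for the sequence $R_n-R$

By a change of scale, take $m=1$. For $t:(0,1]\to[0,1]$ put
$$\gamma(t;x)=t(x)^2-2xt(x)-2\int_0^xt(y)\,dy .$$
Since $E\int_0^Xt=\int t\bar K$, (2.2) gives
$$E\gamma(t;X)=\|t-\phi\|_G^2-\|\phi\|_G^2 .\tag{3.1}$$

Let $\mathscr T$ be a countable indexed family of such functions, with weights $L(t)\ge0$ satisfying $\sum_te^{-L(t)}\le1$. The family is specified after Lemma 3.3. Define $\hat t_n$ as the first minimizer, in a fixed enumeration of $\mathscr T$, of
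$$n^{-1}\sum_{i=1}^n\gamma(t;X_i)+32L(t)/n .\tag{3.2}$$
A minimizer exists because $\gamma$ is bounded and each set $\{L\le b\}$ is finite. This is the complexity regularization of Barron (1991). Empirical risk criteria are used in EB problems by Benhaddou and Pensky (2013) and by Jana, Polyanskiy, Teh and Wu (2023).

**Lemma 3.1.** *For every prior on $(0,1]$, the regret of $\hat t_n$ is at most*
$$\rho_n=2\inf_{t\in\mathscr T}\{\|t-\phi\|_G^2+32L(t)/n\}.$$

**Proof.** Put $W_t=\gamma(t;X)-\gamma(\phi;X)$ and $D_t=\|t-\phi\|_G^2$. Then $EW_t=D_t$ by (3.1), and
$$|W_t|\le2|t(X)-\phi(X)|+2\int_0^X|t-\phi|\le4 .$$
The Cauchy–Schwarz inequality and $\bar K\le k$ give
$$EW_t^2\le8D_t+8\int(t-\phi)^2\bar K\le16D_t .$$
As $e^{-z}\le1-z+z^2$ for $|z|\le1$, it follows that $Ee^{-W_t/32}\le e^{-D_t/64}$. If $\bar W_t$ denotes the sample mean of $W_t$, then
$$E\sum_t\exp\{n(D_t/2-\bar W_t)/32-L(t)\}\le1 .$$
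Keep only the term $t=\hat t_n$ and apply Jensen's inequality. This gives
$$ED_{\hat t_n}\le2E\{\bar W_{\hat t_n}+32L(\hat t_n)/n\}.$$
By (3.2), the right side can only increase when $\hat t_n$ is replaced by a fixed $t$. □

The next lemma says that a monotone function cannot be rough at too many scales. It is a dyadic form of a standard Littlewood–Paley estimate for measures.

For a dyadic interval $I\subset[0,1]$, let $\tau_I$ be the tent function that vanishes off $I$ and has slopes $+1$ and $-1$ on the two halves of $I$. Thus $\|\tau_I\|_2^2\le|I|^3$. Throughout this section $p=3/4$.

**Lemma 3.2.** *Let $f:[0,1]\to[0,1]$ be nondecreasing and put $v=f(1)-f(0)$. Then, in $L^2$,*
$$f(y)=f(0)+vy+\sum_{j\ge0}\ \sum_{|I|=2^{-j}}d_I\tau_I(y),$$
*where the numbers $\beta_j=\big(2^{-j}\sum_{|I|=2^{-j}}|d_I|^p\big)^{1/p}$ satisfy $\sum_j\beta_j^2\le Cv^2$.*

**Proof.** Let $f_j$ interpolate $f$ linearly between the multiples of $2^{-j}$. Then $f_j\to f$ boundedly at the continuity points of $f$, and $f_{j+1}-f_j$ has the form $\sum_{|I|=2^{-j}}d_I\tau_I$. This gives the expansion.

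Under Lebesgue measure the slopes $M_j=f_j'$ form a nonnegative martingale with mean $v$, and $\beta_j^p=\int|M_{j+1}-M_j|^p$. Put $S^2=\sum_j(M_{j+1}-M_j)^2$. Burkholder (1966) proved that $P(S>\lambda)\le C\lambda^{-1}\sup_jE|M_j|$ for every martingale. Since $p<1$, this gives $\int S^p\le Cv^p$. By Minkowski's inequality in $\ell^{2/p}$,
$$\Big(\sum_j\beta_j^2\Big)^{p/2}\le\int S^p\le Cv^p .\qquad\square$$

We now round the coefficients level by level, in the manner of Birman and Solomjak (1967) and Birgé and Massart (2000).

**Lemma 3.3.** *There is a countable indexed family $\mathscr F\subset L^2[0,1]$, with weights $L_0\ge0$ satisfying $\sum_Fe^{-L_0(F)}\le1$, that has the following property. For each $f$ as in Lemma 3.2 there are numbers $b_J\ge0$ with $\sum_{J\ge0}b_J^2\le Cv^2$ such that, for all $J\ge0$ and $n\ge1$, some $F\in\mathscr F$ satisfies*
$$\|F-f\|_2^2\le C(4^{-J}b_J^2+n^{-2}),\qquad L_0(F)\le C\{2^J+\log(en)\}.$$

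**Proof.** A member of $\mathscr F$ is specified by:

- integers $J\ge0$, $N\ge0$ and $\sigma\in\mathbb Z$;
- two multiples $q_0,q_1$ of $2^{-N}$ in $[0,1]$;
- integers $z_I$, finitely many of which are nonzero.

Write $i=j-J$, $\Delta=2^\sigma$ and $\Delta_j=2^{3i/2}\Delta$. The function specified is
$$F(y)=q_0+q_1y+\sum_j\Delta_j\sum_{|I|=2^{-j}}z_I\tau_I(y).$$
Put $\lambda_j=2^i$ for $i\le0$ and $\lambda_j=1+i$ for $i>0$, and let $Z(\lambda)=\sum_{z\in\mathbb Z}e^{-\lambda|z|^p}$. Define
$$e^{-L_0(F)}=\frac{2^{-J-1}\,2^{-N-1}\,2^{-|\sigma|}}{3(2^N+1)^2}\ \prod_j\prod_{|I|=2^{-j}}\frac{e^{-\lambda_j|z_I|^p}}{Z(\lambda_j)} .$$
These masses sum to at most one. We have $\log Z(\lambda)\le C\log(e/\lambda)$ for $\lambda\le1$ and $\log Z(\lambda)\le Ce^{-\lambda}$ for $\lambda\ge1$. Hence
$$\sum_j2^j\log Z(\lambda_j)\le C2^J .\tag{3.3}$$

Given $f$, set $b_J=\sup_j2^{-|j-J|/12}\beta_j$. Lemma 3.2 gives $\sum_Jb_J^2\le Cv^2$.

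Given $J$ and $n$, take $N=\lceil\log_2n\rceil$, and take $q_0,q_1$ within $1/n$ of $f(0),v$. Let $\Delta$ be the least power of $2$ that is at least $\max(b_J,1/n)$, so that $|\sigma|\le C\log(en)$. Obtain $z_I$ by rounding $d_I/\Delta_j$ toward zero.

Since $(\beta_j/\Delta_j)^p\le2^{|i|/16-9i/8}$,
$$\sum_{|I|=2^{-j}}|z_I|^p\le2^J\,2^{|i|/16-i/8}.$$
In particular the $z_I$ vanish for large $j$, and $\sum_j\lambda_j\sum_I|z_I|^p\le C2^J$. With (3.3), this proves the bound on $L_0(F)$.

Tents of one level have disjoint interiors, and $|d_I-\Delta_jz_I|\le\min(|d_I|,\Delta_j)$. The squared $L^2$ error contributed by level $j$ is therefore at most
$$4^{-j}\Delta_j^2\min\{1,(\beta_j/\Delta_j)^p\}\le4^{-J}\Delta^2\,2^{-|i|/16}.$$
Summing square roots over $j$ gives $\|F-f\|_2\le2/n+C2^{-J}\Delta$. □

We can now specify $\mathscr T$. A member is given by an integer $T\ge1$ and $F_0,\dots,F_{T-1}\in\mathscr F$. On $(0,2^{-T}]$ it equals $x$. On $(2^{-s-1},2^{-s}]$, for $s<T$, it equals $F_s(2^{s+1}x-1)$ truncated to $[0,1]$. Its weight is $L(t)=T+\sum_sL_0(F_s)$, and so $\sum_te^{-L(t)}\le1$.

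**Theorem 1.** *For every prior $G$ on $(0,m]$, the estimators $\hat t_n$, rescaled to $(0,m]$, satisfy $R_n-R\le\rho_n$, where $\rho_n=\rho_n(G)$ is nonincreasing and*
$$\sum_{n\ge1}n\rho_n^3\le Cm^6 .$$

**Proof.** Take $m=1$ and $\rho_n$ as in Lemma 3.1. This sequence is nonincreasing. For $s\ge0$ define
$$f_s(y)=\phi(2^{-s-1}(1+y)),\qquad v_s=f_s(1)-f_s(0),\qquad w_s=2^{-s-1}k(2^{-s-1}).$$
Then $\sum v_s\le1$. Also $w_s\le2\int_{2^{-s-2}}^{2^{-s-1}}k$, so $\sum w_s\le2$.

Let $b_{s,J}$ be the numbers that Lemma 3.3 attaches to $f_s$, and let $J_s(n)$ be the least $J\ge0$ with $nw_sb_{s,J}^2\le8^J$. Take $T=\lfloor\log_2n\rfloor+1$, and form $t\in\mathscr T$ from the approximations $F_s$ that correspond to $J_s(n)$ and $n$.

By (2.1) and (2.2), the interval $(0,2^{-T}]$ contributes $\int_0^{2^{-T}}\bar K^2/k\le1/n$ to $\|t-\phi\|_G^2$. The interval $(2^{-s-1},2^{-s}]$ contributes at most $w_s\|F_s-f_s\|_2^2$. Therefore
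$$\rho_n\le C\,\frac{\log^2(en)}n+C\sum_{s\ge0}y_{s,n},\qquad y_{s,n}=\frac{2^{J_s(n)}}n\,[J_s(n)\ge1].\tag{3.4}$$

If $J_s(n)=J\ge1$, then $n>8^{J-1}/(w_sb_{s,J-1}^2)$. Since $\sum_{n>y}n^{-2}\le2/y$ for all $y>0$,
$$\sum_nn\,y_{s,n}^3\le\sum_{J\ge1}8^J\cdot\frac{2w_sb_{s,J-1}^2}{8^{J-1}}\le Cw_sv_s^2 .$$
The triangle inequality for $\|\cdot\|_*$ and Hölder's inequality now give
$$\|\rho\|_*\le C+C\sum_sw_s^{1/3}v_s^{2/3}\le C .\qquad\square$$

By Theorem 1 and (2.4), the estimators $\hat t_n$ satisfy
$$\sup_G(R_n-R)\le Cm^2n^{-2/3},\qquad R_n-R=o(n^{-2/3})\ \text{ at each fixed }G .\tag{3.5}$$
Moreover, whatever the prior, at most $C\varepsilon^{-3}$ of the sample sizes $1,2,4,8,\dots$ can have $R_n-R>\varepsilon m^2n^{-2/3}$.

## 4. A lower bound for the sequence $R_n-R$

Fix a prior $G_0$ on $(0,m]$ and a number $\kappa\in(0,1)$. Choose the unit of measurement so that $G_0((2,m])>0$, and put $Q=[1,2)$. Subscripted constants in this section, and constants implied by $O(\cdot)$, depend only on $G_0$ and $\kappa$.

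We shall draw a prior $G=(1-\kappa)G_0+\kappa G_1$ at random and show that, with positive probability, it is difficult at all sample sizes at once. Perturbation by random signs is the usual device for lower bounds. Here the amplitudes are only square summable over the scales, so we use a stopping rule to keep $G_1$ nonnegative.

The first lemma converts a sequence $r$ into amplitudes. Put $A=21$.

**Lemma 4.1.** *Let $r$ be nonnegative and nonincreasing, with $\|r\|_*\le1$. There are numbers $a_j$, $j\ge0$, such that*
$$a_j\ge2^{-j},\qquad \tfrac12\le a_{j+1}/a_j\le2,\qquad\sum_ja_j^2\le A^2,$$
*and such that $\delta_j=64^{-j}a_j^2$ has the following property. If $0<c\le1$, $j_0\ge0$, and $j(n)$ is the least $j\ge j_0$ with $n\delta_j\le c\,8^j$, then*
$$\delta_{j(n)}\ge\min(256^{-j_0},c/512)\,r_n\qquad\text{for all }n\ge1 .$$

**Proof.** For $l\ge0$ let $j_l$ be the least $j\ge0$ with $8^j\ge2^lr_{2^l}$, and put $A_l=8^{j_l}r_{2^l}^{1/2}$. If $j_l=0$, then $A_l^2\le2^{-l}$. Otherwise $A_l^2\le64\cdot4^lr_{2^l}^3$. By (2.4), $\sum_lA_l^2\le258$. Define
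$$a_j=\max\Big\{2^{-j},\ \sup_l2^{-|j-j_l|}A_l\Big\}.$$
The first two conditions are clear, and $\sum a_j^2\le\frac43+\frac53\cdot258<A^2$. The sequence $\delta_j$ is decreasing, with $\delta_j\ge\delta_{j-1}/256$ and $\delta_{j_l}\ge r_{2^l}$.

Let $2^l\le n<2^{l+1}$ and $j=j(n)$. If $j=j_0$, then $\delta_j\ge256^{-j_0}\ge256^{-j_0}r_n$. If $j\le j_l$, then $\delta_j\ge r_{2^l}\ge r_n$. In the remaining case $j>\max(j_0,j_l)$, the minimality of $j$ gives
$$n\delta_{j-1}>c\,8^{j-1}\ge c\,2^lr_{2^l}\ge c\,nr_n/2 ,$$
and so $\delta_j\ge cr_n/512$. □

Let $\mathscr I_j$ be the partition of $Q$ into $8^j$ equal half-open intervals, which we call the intervals of level $j$. For such an interval $I$, let $H_I$ vanish off $I$ and take the values
$$+1,\ -1,\ -1,\ +1,\ -1,\ +1,\ +1,\ -1$$
on its successive eighths. This Prouhet sign pattern is orthogonal to all polynomials of degree at most two. Hence $\Lambda_I(x)=\int_x^\infty H_I$ vanishes off $I$ and is orthogonal to affine functions. Also
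$$\sup|\Lambda_I|=|I|/8,\qquad\|\Lambda_I\|_2^2=|I|^3/192 .$$
On every interval of a later level, $H_I$ is constant and $\Lambda_I$ is affine. Thus $\{H_I\}$ and $\{\Lambda_I\}$ are both orthogonal systems.

Take the $a_j$ of Lemma 4.1 and put $\eta_i=2^{2-i}A$ for $i\ge1$. Divide the levels into consecutive finite blocks $B_1,B_2,\dots$ with
$$\sum_{j\in B_i}a_j^2\le\eta_i^2/4 .$$
This is possible because the tails of $\sum a_j^2$ tend to zero.

Let the $\epsilon_I$ be independent symmetric signs, with joint law $\Pi$. For each $i$, build a function $h_i$ on $Q$ as follows. Start from zero and go through the levels $j\in B_i$ in increasing order. Call $I\in\mathscr I_j$ *active* if the sum built so far, which is constant on $I$, has absolute value at most $\eta_i$ there. Add $a_j\epsilon_IH_I$ for each active $I$.

Every partial sum is bounded by $2\eta_i$. By orthogonality, its squared $L^2$ norm is at most $\eta_i^2/4$. By Chebyshev's inequality, for every choice of signs,
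$$\text{at least }\tfrac34\,8^j\text{ intervals of level }j\text{ are active.}\tag{4.1}$$

Let $\nu_i$ be the measure on $Q$ with density $2\eta_i+h_i$. Then $\int\theta\,d\nu_i=3\eta_i$ and $\sum_i3\eta_i=12A$. Hence
$$dG_1(\theta)=\frac{\theta}{12A}\sum_id\nu_i(\theta)$$
is a probability measure. It has a bounded density.

For a discrete version, choose a level $l_i>\max B_i$ and modify $\nu_i$ by moving the mass of each interval of level $l_i$ to its midpoint. This preserves $\int d\nu_i$ and $\int\theta\,d\nu_i$. It changes $\nu_i((x,\infty))$ only for $x\in Q$, and there by at most $4\eta_i8^{-l_i}$. We take $l_i$ so large that
$$4\eta_i8^{-l_i}\le8^{-j}\delta_j^{1/2}\qquad\text{for all }j\in B_i .\tag{4.2}$$

In either version, $G=(1-\kappa)G_0+\kappa G_1$ has marginal density
$$k(x)=(1-\kappa)k_0(x)+\omega\sum_i\nu_i((x,\infty)),\qquad\omega=\frac{\kappa}{12A},$$
where $k_0$ is the marginal density of $G_0$. Since $G_0((2,m])>0$, every prior that dominates $(1-\kappa)G_0$ satisfies
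$$c_0\le k\le1,\qquad c_0\le\bar K\le1\qquad\text{on }Q,\tag{4.3}$$
for some $c_0>0$.

**Lemma 4.2.** *There are $c_1\in(0,1]$, $c_2>0$ and $j_1$ with the following property. If $j\ge j_1$ and $n\delta_j\le c_18^j$, then for every estimator $t_n$ and either version of $G$,*
$$\Pi\{R_n-R<c_2\delta_j\}\le2\exp(-8^j/32).$$

**Proof.** Let $j\in B_i$. Condition on all signs except those of the levels $l\ge j$ in $B_i$. This fixes the set of active intervals of level $j$.

Let $G_*$ be the prior obtained by stopping the construction of $h_i$ before level $j$ and leaving $\nu_i$ undiscretized, with the other blocks as in $G$. It too is fixed by the conditioning. Write $k_*,\bar K_*,\phi_*$ for the associated functions. Then $k=k_*$ off $Q$, and on $Q$
$$k-k_*=\omega(u+\xi),\qquad u=\sum_{l\in B_i,\ l\ge j}a_l\sum_{I\in\mathscr I_l\ \mathrm{active}}\epsilon_I\Lambda_I ,$$
where $\xi$ is the discretization error, if any. From $a_l\le2^{l-j}a_j$ and (4.2),
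$$|u|\le\delta_j^{1/2}\le A8^{-j},\qquad|\xi|\le8^{-j}\delta_j^{1/2}.\tag{4.4}$$

The function $u$ integrates to zero over each interval of level $j$. Hence $|\bar K-\bar K_*|\le2\omega8^{-j}\delta_j^{1/2}$. By (2.2), (4.3) and (4.4), uniformly on $Q$,
$$\phi-\phi_*=\frac{\bar K-\bar K_*}{k}-\frac{\bar K_*(k-k_*)}{kk_*}=-\frac{\omega\bar K_*}{k_*^2}\,u+O(8^{-j}\delta_j^{1/2}).$$
Define $\hat u=-(t_n-\phi_*)k_*^2/(\omega\bar K_*)$ on $Q$. Then
$$\|\hat u-u\|_2\le C_1\big(\|t_n-\phi\|_G+8^{-j}\delta_j^{1/2}\big).\tag{4.5}$$

For each active $I\in\mathscr I_j$, let $\hat\epsilon_I$ be the sign of $\int\hat u\Lambda_I$, with $+1$ in case of a tie. Let $E$ be the event that at most one quarter of these signs differ from the corresponding $\epsilon_I$.

By orthogonality, $\int u\Lambda_I=a_j\epsilon_I\|\Lambda_I\|_2^2$. By Bessel's inequality, each wrong sign therefore contributes at least $a_j^2\|\Lambda_I\|_2^2=8^{-j}\delta_j/192$ to $\|\hat u-u\|_2^2$. Off $E$, (4.1) gives $\|\hat u-u\|_2\ge\delta_j^{1/2}/32$. Choose $j_1$ with $C_18^{-j_1}\le1/64$, and put $2c_2=(64C_1)^{-2}$. Then (4.5) yields
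$$\|t_n-\phi\|_G^2\ge2c_2\delta_j\qquad\text{off }E .\tag{4.6}$$

Let $P$ be the conditional joint law of the remaining signs and $X_1,\dots,X_n$. Let $P_*$ be the law under which those signs have the same distribution, but the observations are drawn from $k_*$ independently of them. Under $P_*$ the $\hat\epsilon_I$ are independent of the $\epsilon_I$ of level $j$. Hoeffding's inequality and (4.1) give
$$P_*(E)\le\exp(-3\cdot8^j/32).$$

By (4.3) and (4.4), $\int(k-k_*)^2/k_*\le C_2\delta_j$ for every choice of signs. Take $c_1=\min\{1,1/(32C_2)\}$. Then
$$\int(dP/dP_*)^2\,dP_*\le(1+C_2\delta_j)^n\le\exp(8^j/32).$$
The Cauchy–Schwarz inequality gives $P(E)\le\exp(-8^j/32)$, and the same bound holds unconditionally.

Finally, if the signs are such that $R_n-R<c_2\delta_j$, then (2.3) and (4.6) show that $E$ has probability at least $1/2$ given all the signs. Markov's inequality completes the proof. □

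**Theorem 2.** *Let $G_0$ be a prior on $(0,m]$ and let $0<\kappa<1$. There is $c=c(G_0,\kappa)>0$ with the following property. For every nonnegative nonincreasing sequence $r$ with $\sum nr_n^3\le1$, and every sequence of EB estimators, there is a prior $G_1$ with compact support in $(0,m)$ such that, at $G=(1-\kappa)G_0+\kappa G_1$,*
$$R_n-R\ge c\,r_n\qquad\text{for all }n\ge1 .$$
*The prior $G_1$ can be chosen to have a bounded density, or to be discrete.*

**Proof.** Choose $j_0\ge j_1$ so large that
$$\sum_{j\ge j_0}2^{11j+1}\exp(-8^j/32)<1 .$$
Define $j(n)$ as in Lemma 4.1, with the constant $c_1$. If $j(n)=j$, then $n\le8^j/\delta_j\le2^{11j}$. By Lemma 4.2,
$$\sum_{n\ge1}\Pi\{R_n-R<c_2\delta_{j(n)}\}<1 .$$
Hence some choice of signs gives $R_n-R\ge c_2\delta_{j(n)}$ for all $n$. Lemma 4.1 bounds the right side below by $c\,r_n$, with $c$ depending only on $G_0$ and $\kappa$. □

If $G_0\in\mathscr G$, then $G\in\mathscr G$. Take $\kappa=1/2$, and let $G_0$ be either the point mass at $m/2$ or the uniform law on $(m/4,m/2)$. By scaling, $c$ is then an absolute multiple of $m^2$, and $G$ can be made discrete or given a bounded density, respectively.

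The prior must depend on the estimators, since the rule $t_n=\phi$ has zero regret at its own prior. Theorems 1 and 2 combine to give the following test.

**Corollary.** *Let $r_n>0$ be nonincreasing.*

(a) *If $\sum nr_n^3<\infty$, then for every sequence of EB estimators there is $G\in\mathscr G$ at which $(R_n-R)/r_n\to\infty$.*

(b) *If $\sum nr_n^3=\infty$, then the estimators $\hat t_n$ have $\liminf(R_n-R)/r_n=0$ at every prior on $(0,m]$.*

(c) *If $0<\varepsilon_n\to0$, then for every sequence of EB estimators there is $G\in\mathscr G$ at which $\limsup n^{2/3}(R_n-R)/\varepsilon_n=\infty$. Thus the $o(n^{-2/3})$ in (3.5) cannot be replaced by a prescribed faster rate.*

**Proof.** For (a), use (2.4) to choose $n_1<n_2<\cdots$ such that the sequence $(r_{\max(n,n_i)})_{n\ge1}$ has norm at most $2^{-i}$. Then $r_n'=\sum_{i\ge1}r_{\max(n,n_i)}$ is nonincreasing, $\|r'\|_*\le1$, and $r_n'\ge ir_n$ for $n\ge n_i$. Apply Theorem 2 to $r'$.

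Part (b) follows at once from Theorem 1.

For (c), choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le4^{-i}$. Apply Theorem 2 to $r_n'=\sum_{i\ge1}2^{-i}n_i^{-2/3}[n\le n_i]$, which has norm at most one. □

## 5. Examples

**Logarithmic rates.** Let $r_n=n^{-2/3}\{\log(en)\}^{-s}$ with $s\ge0$. If $s>1/3$, then every sequence of estimators has regret eventually above $r_n$ at some prior in $\mathscr G$. If $s\le1/3$, then at each prior on $(0,m]$ the regret of $\hat t_n$ is $o(r_n)$ along a subsequence.

**The degenerate prior.** Nogami's lower bound is proved at a point mass. There $\phi$ is constant, so all the $v_s$ vanish, and (3.4) shows that $\hat t_n$ has regret $O(n^{-1}\log^2n)$. The point mass is therefore an easy prior. By Theorem 2, however, its contaminations by any fixed small amount of discrete mass already force every rate allowed by the series test.

**The triangular prior.** Let $\hat K$ be the least concave majorant of the empirical cdf $K_n$, and let $\hat k$ be its derivative, the Grenander estimator. The nonparametric maximum likelihood rule is $x+(1-\hat K(x))/\hat k(x)$ wherever $\hat k(x)>0$. Van Houwelingen (1987) used $\hat k$ for EB testing in this model.

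If $k(x)>0$ and $k$ is differentiable at $x$ with $k'(x)<0$, then
$$n^{1/3}(\hat k(x)-k(x))\to_d|4k(x)k'(x)|^{1/3}Z,$$
where $Z$ has Chernoff's distribution [Prakasa Rao (1969); van der Vaart and Wellner (1996), Example 3.2.14]. Since $K$ is concave, $K_n\le\hat K\le K+\sup|K_n-K|$, and so $\hat K(x)-K(x)=O_p(n^{-1/2})$. Fatou's lemma, used as in Nogami's Theorem 2, gives for this rule
$$\liminf_nn^{2/3}(R_n-R)\ge EZ^2\int_{\{k>0\}}\bar K^2k^{-3}|4kk'|^{2/3}\,dx .$$

The integral is positive whenever $G$ has a nonzero absolutely continuous part. In particular it is positive for the triangular prior of Nogami's Section 5. At each such prior, $\sum n(R_n-R)^3$ diverges for the maximum likelihood rule. By (3.5), the ratio of its regret to that of $\hat t_n$ tends to infinity.

## REFERENCES

ANTOS, A., GYÖRFI, L. and KOHLER, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83** 91–100.

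BARRON, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 561–576. Kluwer, Dordrecht.

BENHADDOU, R. and PENSKY, M. (2013). Adaptive nonparametric empirical Bayes estimation via wavelet series: the minimax study. *J. Statist. Plann. Inference* **143**. arXiv:1205.0990.

BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

BIRGÉ, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

BIRGÉ, L. and MASSART, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16** 1–36.

BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

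BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

BURKHOLDER, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* **37** 1494–1504.

DATTA, S. (1991). Nonparametric empirical Bayes estimation with $O(n^{-1/2})$ rate of a truncation parameter. *Statist. Decisions* **9** 45–61.

FOX, R. (1978). Solutions to empirical Bayes squared error loss estimation problems. *Ann. Statist.* **6** 846–853.

JANA, S., POLYANSKIY, Y., TEH, A. and WU, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. *Proc. 36th Conference on Learning Theory*, PMLR **195**.

NOGAMI, Y. (1988). Convergence rates for empirical Bayes estimation in the uniform $U(0,\theta)$ distribution. *Ann. Statist.* **16** 1335–1341.

PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

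VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VAN HOUWELINGEN, J. C. (1987). Monotone empirical Bayes test for uniform distributions using the maximum likelihood estimator of a decreasing density. *Ann. Statist.* **15** 875–879.
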